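\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\begin{document}

\begin{center}

{\Large \bf
How Many Waiting Places Does a Crossroad Need?\\[1mm]
Tight Bounds for the Makespan.}

\vspace{5mm}
{\it Claude. Autonomous unpublished manuscript}

\end{center}

\begin{abstract}
We study the crossroad with dividing lines of Gafarov and Werner. It is a four-machine job shop with equal processing times $p$, known release dates and no overtaking, in which lane $i$ has $b_i$ waiting places between its two sectors. We determine how far the optimal makespan of $n$ vehicles can exceed the optimum with unlimited waiting space. This loss is zero for all instances if and only if every $b_i\ge2$. It is bounded if and only if $\beta=b_1+b_2+b_3+b_4\ge4$, however the places are distributed. In this case, we find its exact worst-case value, which is at most $4p$, and a linear time algorithm with this guarantee. For $\beta\le3$, the worst-case loss is $\frac p4\sqrt{(4-\beta)n}+O(p)$. For the analogous ring with three or at least five sectors, it is linear in $n$ for all fixed capacities.
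\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can pass a crossroad sector by sector under the control of a central scheduler. If the roads have dividing lines, a vehicle can cross one half of a road, wait in the middle, and cross the other half later. Such waiting places take up space, so it is natural to ask how many of them are needed and on which lanes.

In \cite{GW}, Gafarov and Werner modeled this crossroad as a job shop with four machines and four buffers. They treated the buffer capacities as given data and proposed a branch-and-bound algorithm, which takes $O(n2^{6n})$ time for the makespan. Our question is how the optimal makespan in their model depends on the capacities. To our knowledge, it has not been studied.

In \cite{PK}, Papadimitriou and Kanellakis asked a question of this kind for the two-machine flow shop with arbitrary processing times. They obtained tight bounds on the relative improvement that a buffer can bring. In \cite{BHHN}, several models of job shops with limited buffers were investigated.

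In \cite{BMS}, an approximation scheme was given for no-wait job shops with a fixed number of machines and at most two operations per job. The effects found below are of size $o(n)$, so bounds on ratios do not reveal them.

In \cite{BDEG}, a polynomial algorithm was given for minimizing the maximum delay of platoons at a two-way crossing. There, traffic on one road blocks the other road completely, and no vehicle waits inside the crossing.

For the model of \cite{GW}, we show that there are three regimes. With two places on every lane, the optimal makespan equals a single-machine lower bound, and an optimal schedule can be found in $O(n)$ time. With four places in total, even if all of them are on one lane, at most $4p$ is lost. With $\beta\le3$ places in total, the worst-case loss is $\frac p4\sqrt{(4-\beta)n}+O(p)$, so that the leading term does not depend on where the places are.

We use two standard tools: reversing time, and describing a schedule by counting functions as in \cite{BCOQ}. The geometric construction in Lemma~3 is inspired by methods for drawing a polygonal line with few links through a corridor, see \cite{II}. All proofs are self-contained.

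Section 2 contains the model and two lemmas. Section 3 treats crossroads with at least four waiting places, and Section 4 those with at most three. Section 5 shows that the results are specific to four sectors. Section 6 lists some open questions.

\section{A crossroad with dividing lines}

There are four machines (sectors) $M_1,\dots,M_4$ and four chains of jobs (lanes) $N_1,\dots,N_4$ with $n$ jobs in total. Indices are taken modulo 4. A job $j\in N_i$ has a real release date $r_j\ge0$ and two non-preemptive operations of length $p$, the first on $M_i$ and the second on $M_{i+1}$. At most $b_i$ jobs of $N_i$ may wait between their two operations at the same time. This is the problem $J4|4\ chains,p_j=p,r_j|C_{max}$ of \cite{GW}, with the labels 3 and 4 exchanged.

A chain means that there is no overtaking: both machines process the jobs of $N_i$ in the given order. Several of these jobs may be inside the crossroad together. We may assume that the release dates are non-decreasing along each chain.

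Let $b=(b_1,\dots,b_4)$ and $\beta=b_1+\dots+b_4$. Denote the optimal makespan by $C(b)$, and the optimal makespan with unlimited buffers by $C(\infty)$. The \emph{worst-case loss} is
\[
\Lambda_b(n)=\sup\frac{C(b)-C(\infty)}{p},
\]
where the supremum is over all instances with at most $n$ jobs. From now on, $p=1$.

\medskip
{\bf Example.} Let $|N_1|=|N_3|=2$, $|N_2|=|N_4|=1$, and let all $r_j=0$. Every machine has three operations, so makespan 3 requires all four lanes to start at time 0. For $b=(0,0,0,0)$, the second operations then fill $[1,2]$, and we get $C(b)=4$. For $b=(0,1,0,1)$, the jobs of $N_2$ and $N_4$ can wait during $[1,2]$ while the remaining two jobs start, and $C(b)=3$.

\medskip
For a machine, let $\rho_1\ge\rho_2\ge\dots$ be the heads of its operations, i.e., $r_j$ for a first and $r_j+1$ for a second operation. Let $LB$ be the maximum of $\rho_l+l$ over all $l$ and all machines. Clearly, $LB\le C(\infty)\le C(b)$.

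\medskip
{\bf Reversing time.} The map $t\mapsto T-t$ turns a schedule with makespan at most $T$ into one in which all jobs are available at time 0 and job $j$ ends by $T-r_j$, and conversely. After renaming $N_i$ to $N_{-i}$ and $M_i$ to $M_{1-i}$, we have the same crossroad with $b_1$ and $b_3$ exchanged. All our theorems are invariant under this exchange, so we suppress it in the notation.

The buffer constraint says that the second operation of the $m$-th job of $N_i$ starts no later than the first operation of the $(m+b_i)$-th job ends, if that job exists. Hence rounding all starting times down keeps the reversed schedule feasible. We therefore consider only integer schedules and the due dates $d_j=\lfloor T-r_j\rfloor$.

For an instance with integer due dates, non-decreasing along each chain, let $D_i(t)$ be the number of jobs of $N_i$ with $d_j\le t$. We call the instance \emph{admissible} if
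\begin{equation}\label{adm}
D_{i-1}(t)+D_i(t+1)\le t\qquad\mbox{for all $i$ and all integers }t\ge0.
\end{equation}
The left side counts the operations that are due on $M_i$ by time $t$, where a first operation is due at $d_j-1$. Thus the due dates $\lfloor T-r_j\rfloor$ are admissible if and only if $T\ge LB$. For an integer $s\ge0$, a schedule is \emph{$s$-late} if every job $j$ ends by $d_j+s$.

\medskip
{\bf Lemma 1.} If all admissible instances with at most $n$ jobs have an $s$-late schedule, then $C(b)\le LB+s$ for all original instances with at most $n$ jobs. Otherwise, one of the latter has $C(b)\ge LB+s+1$.

\begin{proof}
For the first claim, use the due dates $\lfloor LB-r_j\rfloor$ and reverse an $s$-late schedule by $t\mapsto LB+s-t$. For the second, take an admissible instance without an $s$-late schedule, an integer $T>\max d_j$, and $r_j=T-d_j$. Then $LB\le T$, and $C(b)<T+s+1$ would give an $s$-late schedule.
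\end{proof}

{\bf Counting functions.} Let $A_i(t)$ and $B_i(t)$ be the numbers of first and second operations of $N_i$ completed by the integer time $t$. These functions are non-decreasing, and for $t\ge0$ they satisfy
\begin{gather}
A_i(t+1)-A_i(t)+B_{i-1}(t+1)-B_{i-1}(t)\le1,\label{P1}\\
0\le A_i(t)-B_i(t+1)\le b_i,\qquad A_i(0)\le0.\label{P2}
\end{gather}
Here $q_i(t)=A_i(t)-B_i(t+1)$ is the number of jobs of $N_i$ waiting during $(t,t+1)$.

Conversely, let non-decreasing integer functions satisfy \eqref{P1} and \eqref{P2}, and let each $B_i$ reach $|N_i|$. We obtain a feasible schedule by letting the operations of the $m$-th job of $N_i$ end when $A_i$ and $B_i$ first reach $m$. Values $m\le0$ and $m>|N_i|$ stand for dummy jobs, which are deleted.

For a schedule, $I_i(t)=t-A_i(t)-B_{i-1}(t)$ is the idle time of $M_i$ in $[0,t]$, and
\begin{equation}\label{bal}
B_{i-1}(t)+B_i(t+1)=t-I_i(t)-q_i(t).
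\end{equation}
We write $I=(I_1,\dots,I_4)$, $\|I\|=I_1+\dots+I_4$ and $z=B_1+B_3-B_2-B_4$. For any vector $u=(u_1,\dots,u_4)$, put
\[
c(u)=u_2+u_4-u_1-u_3.
\]
The next lemma links the division of traffic between the two roads to the idle time accumulated so far.

\medskip
{\bf Lemma 2.} Consider an $s$-late schedule and an integer $t\ge0$.
\begin{itemize}
\item[(a)] If $z(t+1)-z(t)\ge2$, then $c(I(t))\ge2-b_2-b_4$. If $z(t+1)-z(t)\le-2$, then $c(I(t))\le b_1+b_3-2$.
\item[(b)] If $D_1(t),D_3(t)\ge h$ and $D_2(t),D_4(t)\ge v$, where $h+v\ge t-1$, then
\[
|z(t+s)-2(h-v)|\le2s+2-\tfrac12\|I(t+s)\|.
\]
\end{itemize}

\begin{proof}
Add \eqref{bal} for odd $i$ and subtract it for even $i$. This gives
\[
z(t+1)-z(t)=c(I(t))+q_2(t)+q_4(t)-q_1(t)-q_3(t),
\]
which implies (a). Adding all four equations \eqref{bal} at time $t+s$ gives $\sum_iB_i(t+s)\le2(t+s)-\frac12\|I(t+s)\|$. The numbers $B_i(t+s)-h$ for odd $i$ and $B_i(t+s)-v$ for even $i$ are non-negative, and their sum is therefore at most the right side of (b). Their alternating sum is $z(t+s)-2(h-v)$.
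\end{proof}

\section{A crossroad with at least four waiting places}

In this section, $\beta\ge4$. We call a vector $u$ of four non-negative integers \emph{balanced} if
\[
2-b_2-b_4\le c(u)\le b_1+b_3-2.
\]
This interval is non-empty and meets $[-2,2]$, so $\{0,1\}^4$ contains a balanced vector. Define
\begin{gather*}
\kappa_i=2-b_i+u_{i-1}+u_{i+1}-u_i,\qquad
\varphi(u)=\max_i\max\{u_i,\kappa_i\},\\
\lambda(b)=\min\{\varphi(u):u\in\{0,1\}^4\mbox{ is balanced}\}.
\end{gather*}
Then $\lambda(b)\le4$, and $\lambda(b)=0$ if and only if all $b_i\ge2$. Every value occurs:
\begin{center}\small
\begin{tabular}{c|cccccc}
$b$&(2,2,2,2)&(1,1,1,1)&(3,0,3,0)&(2,0,2,0)&(3,0,1,0)&(4,0,0,0)\\ \hline
$\lambda(b)$&0&1&1&2&3&4
\end{tabular}
\end{center}

\medskip
{\bf Theorem 1.} For every instance, $C(\infty)=LB$. If $\beta\ge4$, then a schedule with makespan at most $LB+\lambda(b)$ can be found in $O(n)$ time, and $\Lambda_b(n)=\lambda(b)$ for all $n\ge8000$. In particular, if all $b_i\ge2$, the makespan problem can be solved in $O(n)$ time.

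\medskip
The idea is to let $M_i$ lose $u_i$ time units at the beginning and to keep all machines busy afterwards, with dummy jobs if necessary. We write $x^+=\max\{x,0\}$.

\medskip
{\bf Algorithm CROSS}

\begin{list}{}{}
\item[1.] Choose a balanced $u\in\{0,1\}^4$ with $\varphi(u)=\lambda(b)=:s$. Work in reversed time with the due dates $d_j=\min\{\lfloor LB-r_j\rfloor,n+1\}$.
\item[2.] FOR EACH lane $i$, form the \emph{requirements} $(d_j+s,m)$, where $j$ is the $m$-th job of $N_i$, and the initial requirement $(0,-u_{i+1})$. Let $E_i(t)$ be the maximum of $m-(d-t)^+$ over all requirements $(d,m)$ of the lane.
\item[3.] Put $\alpha_i=b_{i-1}+1+u_{i-1}-u_i$ and $\gamma_i=b_i-1-u_{i-1}+u_i$. FOR $i=1,3$, let
\[
B_i(t)=\max\{E_i(t),\ E_{i+2}(t+2)-\alpha_{i+2},\ E_{i+2}(t-2)-\gamma_i\}.
\]
\item[4.] FOR $i=2,4$, let $B_i(t)=\min\{P_i(t),Q_i(t)\}$, where
\[
P_i(t)=t-1-u_i-B_{i-1}(t-1),\quad Q_i(t)=t-u_{i+1}-B_{i+1}(t+1).
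\]
\item[5.] FOR EACH $i$, let $A_i(t)=t-u_i-B_{i-1}(t)$. Form the schedule of these counting functions and reverse it by $t\mapsto LB+s-t$.
\end{list}

\begin{proof}[Proof of Theorem 1]
{\bf Upper bound.} Truncating the due dates at $n+1$ preserves \eqref{adm}, because nothing changes for $t<n$ and \eqref{adm} is trivial for $t\ge n$. The bound $LB$ is found by merging sorted lists. Each function is needed only for $O(n)$ consecutive arguments, and $E_i$ is obtained by one backward sweep. So the running time is $O(n)$.

The class of functions $\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ is closed under shifts, maxima, minima and $f(t)\mapsto t-f(t)$. Hence it contains all $E_i$, $B_i$ and $A_i$. Step 5 gives \eqref{P1}.

Next, we show that
\begin{equation}\label{opp}
-\gamma_i\le B_i(t+2)-B_{i+2}(t)\le\alpha_i\qquad(i=1,3).
\end{equation}
We have $\alpha_i+\gamma_i\ge0$. Since $u$ is balanced, we also have $\alpha_1+\alpha_3\ge4$ and $\gamma_1+\gamma_3\ge0$. By Step 3,
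\begin{align*}
B_i(t+2)&=\max\{E_i(t+2),\ E_{i+2}(t+4)-\alpha_{i+2},\ E_{i+2}(t)-\gamma_i\},\\
B_{i+2}(t)&=\max\{E_{i+2}(t),\ E_i(t+2)-\alpha_i,\ E_i(t-2)-\gamma_{i+2}\}.
\end{align*}
In the upper line, the first term is at most $B_{i+2}(t)+\alpha_i$, and the other two are at most $E_{i+2}(t)+\alpha_i$. In the lower line, the first term is at most $B_i(t+2)+\gamma_i$, and the other two are at most $E_i(t+2)+\gamma_i$. This proves \eqref{opp}.

For even $i$, inequality \eqref{opp} for lane $i+1$ reads $-b_{i+1}\le P_i-Q_i\le b_i$. Therefore
\begin{align*}
A_i(t)-B_i(t+1)&=P_i(t+1)-B_i(t+1)\in[0,b_i],\\
A_{i+1}(t)-B_{i+1}(t+1)&=Q_i(t)-B_i(t)\in[0,b_{i+1}].
\end{align*}
It remains to prove $B_i\ge E_i$ for all $i$. Indeed, the initial requirements then give $A_i(0)\le0$, and the other requirements show that the schedule is $s$-late.

We claim that, for all $i$ and all $t\in\mathbb Z$,
\begin{equation}\label{E}
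E_{i-1}(t)+E_i(t+1)\le t-u_i,\qquad E_{i-1}(t)+E_i(t-3)\le t-\kappa_{i+2}.
\end{equation}
Take requirements $(d,m)$ of lane $i-1$ and $(d',m')$ of lane $i$. Since $x^++y^+\ge\max\{x,y\}$, it suffices to check that
\[
m+m'\le\max\{d,d'-1\}-u_i,\qquad m+m'\le\max\{d,d'+3\}-\kappa_{i+2}.
\]
If at least one of the requirements belongs to a job, then $t_0=\max\{d,d'-1\}-s\ge0$, because all due dates are at least 2 by \eqref{adm}. Hence $m+m'\le D_{i-1}(t_0)+D_i(t_0+1)\le t_0$, and both inequalities follow from $s=\varphi(u)$. If both requirements are initial, then $d=d'=0$ and $m+m'=-u_i-u_{i+1}$. Both inequalities hold again, since $\kappa_{i+2}\le3+u_{i+1}$. This proves \eqref{E}.

For odd $i$, $B_i\ge E_i$ holds by definition. For even $i$, \eqref{E} yields
\begin{align*}
E_i(t)+E_{i-1}(t-1)&\le t-1-u_i,\\
E_i(t)+E_{i+1}(t+1)-\alpha_{i+1}&\le t-u_{i+1}-\alpha_{i+1}=t-1-u_i-b_i,\\
E_i(t)+E_{i+1}(t-3)-\gamma_{i-1}&\le t-\kappa_{i-1}-\gamma_{i-1}=t-1-u_i,\\[1mm]
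E_i(t)+E_{i+1}(t+1)&\le t-u_{i+1},\\
E_i(t)+E_{i-1}(t+3)-\alpha_{i-1}&\le t+3-\kappa_{i+2}-\alpha_{i-1}=t-u_{i+1},\\
E_i(t)+E_{i-1}(t-1)-\gamma_{i+1}&\le t-1-u_i-\gamma_{i+1}=t-u_{i+1}-b_{i+1}.
\end{align*}
The first three lines give $E_i\le P_i$, and the last three give $E_i\le Q_i$. Thus $C(b)\le LB+\lambda(b)$. Taking $b=(2,2,2,2)$, we obtain $C(\infty)=LB$.

\medskip
{\bf Lower bound.} Let $\lambda(b)\ge1$, $s=\lambda(b)-1$ and $\ell=4s+6$. We build an instance from consecutive \emph{rounds} of length $2\ell+2$, beginning at time 0. A round that begins at $\tau$ adds $\ell+1$ jobs to every lane. They are due at the end of the round, except for some urgent jobs. There are six kinds of rounds:
\begin{itemize}
\item kind $i\in\{1,2,3,4\}$: one job of $N_i$ is due at $\tau+2$, and four jobs of $N_{i-1}$ are due at $\tau+5$;
\item kind 5: $\ell$ jobs of $N_1$ and $\ell$ jobs of $N_3$ are due at $\tau+\ell+1$;
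\item kind 6: the same for $N_2$ and $N_4$.
\end{itemize}
A \emph{period} consists of one round of each kind. We take $4s+5$ periods, which gives $24(4s+5)(4s+7)<8000$ jobs.

Each machine, considered alone and starting at $\tau$, can perform its urgent operations of a round in time. Of its $2\ell+2$ operations in the round, at most $2\ell+1$ are due before the end of the round, and only urgent ones are due earlier than one unit before the end. Hence the instance is admissible.

Suppose that it has an $s$-late schedule. Lemma 2(b) at the end $t$ of the last round gives $\|I(t+s)\|\le4s+4$. So some period, shifted by $s$, contains no idle time. There, $I$ equals a constant vector $u$. We consider the rounds of this period.

At the beginning $\tau$ of a round, $D_i(\tau)=\tau/2$ for all $i$. Equation \eqref{bal} at time $\tau+s$ gives $\tau\le\tau+s-u_i$, i.e., $u_i\le s$.

In the round of kind $i$, put $t=\tau+5+s$. Going around the crossroad with \eqref{bal}, we get
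\begin{align*}
B_{i+2}(t-1)+B_{i-1}(t)&\le t-1-u_{i-1},\\
B_{i+1}(t-2)+B_{i+2}(t-1)&\ge t-2-u_{i+2}-b_{i+2},\\
B_i(t-3)+B_{i+1}(t-2)&\le t-3-u_{i+1}.
\end{align*}
Therefore $B_{i-1}(t)+B_i(t-3)\le t-\kappa_{i+2}$. The left side is at least $\tau+5=t-s$, so $\kappa_{i+2}\le s$. Thus $\varphi(u)\le s$.

In the round of kind 5, apply Lemma 2(b) at $\tau$ and at $\tau+\ell+1$. It shows that $z$ grows by at least $2\ell-4s-4=\ell+2$ in $\ell+1$ steps, and so by at least 2 in some step. In the round of kind 6, $z$ falls by at least 2 in some step. By Lemma 2(a), $u$ is balanced.

Finally, we move $u$ into $\{0,1\}^4$. Decreasing two adjacent positive entries by 1 preserves $c(u)$ and does not increase $\varphi$. The definitions are invariant under rotation, so we may assume $u_1=u_3=0$. If $u_2\ge2$ or $u_4\ge2$, replace $u$ by $(0,1,0,1)$. This vector is balanced because $2-b_2-b_4\le2\le c(u)$. The values $\kappa_1,\kappa_3$ do not increase, and all other terms of $\varphi$ become at most 1. Hence $\lambda(b)\le s$, a contradiction. Lemma 1 completes the proof.
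\end{proof}

\section{A crossroad with at most three waiting places}

Now let $k=4-\beta\in\{1,2,3,4\}$. There is no balanced vector, so by Lemma~2(a), moving the full flow from one road to the other causes idle time. Frequent changes accumulate idle time, while rare changes delay the vehicles that wait for their turn. The next theorem gives the best compromise.

\medskip
{\bf Theorem 2.} If $\beta\le3$, then
\[
\Lambda_b(n)=\tfrac14\sqrt{(4-\beta)\,n}+O(1).
\]

For the upper bound, we need the following approximation lemma. Piecewise linear functions are understood to be continuous.

\medskip
{\bf Lemma 3.} Let $k\in\{1,2,3,4\}$ and $T>0$. Let $g$ be piecewise linear on $[0,T]$ with $g(0)=0$ and slopes in $[0,k]$. Then there is a piecewise linear $y$ with $y(0)=0$ and slopes in $\{0,1,\dots,k\}$ such that
\[
|y(t)-g(t)|+\tfrac12J(t)\le\sqrt{kT/2}+8\qquad(0\le t\le T),
\]
where $J(t)$ is the total variation of the slope of $y$ on $[0,t]$.

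\begin{proof}
Extend $g$ beyond $T$ with slope $1/2$. We construct $y$ from left to right and write $e=y-g$. A \emph{ray} is a continuation of $y$ with a constant integer slope. Along every ray, $|e|\to\infty$.

Fix a strip $L\le e\le U$ with $L<U$. A ray starting in the strip is \emph{descending} if it reaches $e=L$ without having been above $U$. It is \emph{ascending} if it reaches $e=U$ without having been below $L$. Every ray starting in the strip has at least one of these properties.

\smallskip
\emph{Claim.} Suppose that $e(\tau)=U$ and that the ray of slope $\sigma\ge0$ from this point is descending. Then there is an integer $\sigma'$ with $\sigma<\sigma'\le k$ and a continuation of $y$ inside the strip, with non-decreasing integer slopes in $[\sigma,\sigma']$, such that
\begin{itemize}
\item it ends with $e=L$, and the ray of slope $\sigma'$ from its end is ascending;
\item it lasts at least $(U-L)/(k+1-\sigma')$ time units.
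\end{itemize}
To prove this, note that $\sigma<k$, since $e$ does not decrease at slopes of at least $k$. Let the given ray first reach $L$ at time $\tau_1$. For $\theta\in[\tau,\tau_1]$, consider the ray of slope $\sigma+1$ that branches off at time $\theta$. It is ascending for $\theta=\tau$ and descending for $\theta=\tau_1$. These rays depend continuously on $\theta$ and are all outside the strip after a common time, so both properties define closed sets of $\theta$. Since $[\tau,\tau_1]$ is connected, some $\theta$ has both properties.

We branch off at this $\theta$ and follow the new ray up to its first point on the boundary of the strip. If $e=U$ there, the rest of the ray is descending, and we repeat the argument with $\sigma+1$. This can happen only while the slope is below $k$. If $e=L$ there, the rest of the ray is ascending, and we stop, with $\sigma'$ equal to its slope. In this last repetition, $e$ went from $U$ to $L$ while the slope of $y$ was at least $\sigma'-1$. So $e$ fell at a rate of at most $k+1-\sigma'$, and the claim follows.

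\smallskip
Replacing $y,g$ by $kt-y,kt-g$ gives the mirror image of the claim. It leads from $L$ to $U$ with non-increasing slopes, has $0\le\sigma'<\sigma$, and lasts at least $(U-L)/(\sigma'+1)$.

Put $R_0=R_1=\sqrt{kT/2}+2$. Begin with slope $k$ until $e=R_0$, and put $\sigma_0=0$. Then perform phases $j=1,2,\dots$ as long as $R_j>0$. For odd $j$, phase $j$ applies the claim in the strip $[-R_j,R_{j-1}]$. For even $j$, it applies the mirror image in $[-R_{j-1},R_j]$. It starts with $\sigma=\sigma_{j-1}$ and yields $\sigma_j=\sigma'$, after which we set
\[
\delta_j=|\sigma_j-\sigma_{j-1}|\in[1,k],\qquad R_{j+1}=R_j-\delta_j/2.
\]
The assumption of the claim holds in phase 1, because $e$ does not increase at slope 0. In later phases, it follows from the conclusion of the preceding phase, because only the opposite boundary has moved, and it has moved inwards. Let $K\ge2$ be the last phase.

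During phase $j$, we have $|e|\le R_{j-1}$ and $J\le k+\delta_1+\dots+\delta_j=k+2(R_0-R_{j+1})$. Hence $|e|+J/2\le R_0+3k/2\le R_0+6$. This bound also holds before phase 1. It remains to show that the phases last at least $T$ in total.

Put $w_j=k+1-\sigma_j$ for odd $j$ and $w_j=\sigma_j+1$ for even $j$. Phase $j$ lasts at least $2R_j/w_j$, and $\delta_j=k+2-w_{j-1}-w_j$. For every integer $w\ge1$, we have $k/w\ge k+2-2w$, since $(w-1)(2w-k)\ge0$ for $k\le4$. Thus $1/w_{j-1}+1/w_j\ge2\delta_j/k$. Using $R_{K+1}\le0$ and $R_2\ge R_0-2$, we bound the total duration from below by
\[
\sum_{j=2}^KR_j\Big(\frac1{w_{j-1}}+\frac1{w_j}\Big)
\ge\frac4k\sum_{j=2}^KR_j(R_j-R_{j+1})
\ge\frac4k\int_0^{R_2}x\,dx\ge T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
By Lemma 1 and $C(\infty)=LB$, it suffices to consider admissible instances.

\medskip
{\bf Lower bound.} Fix an integer $s\ge0$, and put $R=2s+2$, $K=\lfloor2R/k\rfloor+2$, $t_0=0$ and
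\[
\ell_j=2R+1-k(j-2)\ge1,\qquad t_j=\ell_1+\dots+\ell_j\qquad(j=1,\dots,K).
\]
For odd $j$, lanes 1 and 3 each receive $\ell_j$ jobs due at $t_j+1$. For even $j$, lanes 2 and 4 do. Two adjacent lanes together have $t_j$ jobs due by $t_j+1$, so the instance is admissible.

Suppose that it has an $s$-late schedule, and put $\theta_j=t_j+1+s$. By induction on $j\ge1$, we find integer times $x_j\in[\theta_{j-1},\theta_j)$ with
\[
(-1)^{j+1}\big(z(x_j+1)-z(x_j)\big)\ge2,\qquad\|I(x_j)\|\ge k(j-1).
\]
We have $\|I(\theta_j)\|\ge\|I(\theta_{j-1})\|\ge k(j-2)$, trivially for $j=1$ and by induction otherwise. Lemma 2(b) at $t_{j-1}+1$ and at $t_j+1$ gives
\[
(-1)^{j+1}\big(z(\theta_j)-z(\theta_{j-1})\big)\ge2\ell_j-2R+k(j-2)=\ell_j+1.
\]
There are only $\ell_j$ steps, so some $x_j$ satisfies the first inequality. For $j\ge2$, Lemma 2(a) shows that $c(I(x_j))$ and $c(I(x_{j-1}))$ differ by at least $4-\beta=k$. All $I_i$ are non-decreasing, so $\|I(x_j)\|\ge\|I(x_{j-1})\|+k$. This completes the induction.

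Now $\|I(\theta_K)\|\ge k(K-1)>2R$, which contradicts Lemma 2(b). The instance has $2t_K=16s^2/k+O(s+1)$ jobs. Taking the largest $s$ for which this is at most $n$, we get $\Lambda_b(n)\ge\frac14\sqrt{kn}-O(1)$.

\medskip
{\bf Upper bound.} Take an admissible instance with $n$ jobs. Dummy jobs are allowed again, and all constants in $O(1)$ are absolute.

\smallskip
\emph{Step 1: dividing the time between the roads.} For integers $t\ge0$, let
\[
h(t)=\max_{t'\ge t}\big(\max\{D_1(t'),D_3(t')\}-(t'-t)\big),
\]
where $t'$ is an integer. The increments of $h$ lie in $\{0,1\}$, and we interpolate $h$ linearly. Every odd lane $i$ is adjacent to every even lane $i'$, so \eqref{adm} gives $D_i(t')+D_{i'}(t)\le t'$ for $t'\ge t$. Hence $h(t)+D_{i'}(t)\le t$ and $h(0)=0$. Put $h_i(t)=h(t)$ for odd $i$ and $h_i(t)=t-h(t)$ for even $i$. Then $D_i\le h_i$ for all $i$.

Let $T=4\lceil n/8\rceil$. Since $\sum_ih_i(T)=2T\ge n$, there is a lane $i^*$ with $|N_{i^*}|\le h_{i^*}(T)$.

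\smallskip
\emph{Step 2: four tracks.} Let $a$ be an integer to be chosen later. At each of the times $0,2,\dots,2a-2$, one job of every lane starts and passes without waiting.

The later machine time is divided into four \emph{tracks} $l=1,\dots,4$. For $x=1,2,\dots$, \emph{cell} $x$ of track $l$ is the unit interval on $M_x$ (index modulo 4) that ends at time $2a+l+x$. All cells are distinct. Cells $x$ and $x+1$ of a track can carry a job of $N_x$ without waiting, and we call $x$ its \emph{start}. For $m\ge0$, the cells $4m+1,\dots,4m+4$ form \emph{frame} $m$.

In Step 3, each frame is marked H or V, with frame 0 marked H. Nominally, jobs start in the two odd cells of an H-frame (lanes 1 and 3) and in the two even cells of a V-frame (lanes 2 and 4). This is infeasible only where an H-frame follows a V-frame.

To repair it, consider a \emph{run}, i.e., a maximal sequence $m_0,\dots,m_1-1$ of V-frames on a track. We \emph{charge} the run to some lane and change the starts as follows. For an infinite run, the entries with $m_1$ are ignored.
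\begin{center}\small
\begin{tabular}{c|l|l|l}
lane&starts removed&starts added&empty cells\\ \hline
1&$4m_1+1$&none&$4m_0+1,\ 4m_1+2$\\
2&$4m_0+2,\ 4m_1+1$&$4m_0+1$&$4m_0+3,\ 4m_1+2$\\
3&$4m_0+2,\ 4m_1+1,\ 4m_1+3$&$4m_0+1,\ 4m_1+2$&$4m_0+3,\ 4m_1+4$\\
4&$4m_1$&none&$4m_0+1,\ 4m_1$
\end{tabular}
\end{center}
The changes for different runs concern different frames. Afterwards, the empty cells of a track are alternately odd and even, and the jobs cover all other cells in disjoint consecutive pairs. So the result is feasible. The table shows two facts about a finite run charged to lane $i$:
\begin{itemize}
\item compared with the nominal numbers, lane $i$ loses one job and the other lanes lose none;
\item one of the two empty cells lies on $M_i$ and the other on $M_{i+1}$.
\end{itemize}

Assign one of the $\beta$ waiting places to each track $l>k$. If the place belongs to lane $i$, charge all runs of this track to lane $i$. Its empty cells then alternate between $M_i$ and $M_{i+1}$. Each empty cell on $M_i$, together with the next empty cell if there is one, carries an additional job of $N_i$, which waits in the assigned place in between. These waiting intervals are disjoint, so the capacities are respected. At any time, such a track has lost only $O(1)$ jobs.

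On each track $l\le k$, charge the runs with $m_0<T/4$ cyclically to the lanes $1,2,3,4$, and charge all later runs to lane $i^*$.

The counting functions of this construction satisfy \eqref{P1} and \eqref{P2}. By Section 2, they define a schedule without overtaking. Let $\eta(m)$ be the number of H-frames among the frames $0,\dots,m-1$ of all tracks. Put $\eta_i(m)=\eta(m)$ for odd $i$ and $\eta_i(m)=4m-\eta(m)$ for even $i$. Let $\chi_i(m)$ be the number of runs with $m_0<m$ on the tracks $l\le k$ that are charged to lane $i$. Then
\begin{equation}\label{count}
B_i(2a+4m+5)\ge a+\eta_i(m)-\chi_i(m)-O(1).
\end{equation}

\smallskip
\emph{Step 3: marking the frames.} Apply Lemma 3 to $g=kh$ on $[0,T]$, and let $e=y-kh$. We define functions $y_1,\dots,y_4$ with $y_l(0)=0$. For $l>k$, let $y_l=h$. For $l\le k$, the slope of $y_l$ on $[0,T]$ is 1 where the slope of $y$ is at least $l$, and 0 elsewhere. After $T$, it equals the slope of $h$. Thus
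\[
y_1(t)+\dots+y_4(t)=4h(t)+e(\min\{t,T\}).
\]
Mark frame $m\ge1$ of track $l$ with H if $\lfloor y_l(4m+4)/4\rfloor>\lfloor y_l(4m)/4\rfloor$, and with V otherwise. The difference of these two integers is 0 or 1. Writing $t^*=\min\{4m,T\}$, we obtain
\[
\eta(m)=h(4m)+\tfrac14e(t^*)+O(1).
\]

Let $l\le k$ and $1\le m<T/4$. If frame $m$ is marked H, then $y_l$ has slope 1 somewhere in $[4m,4m+4]$. If it is marked V, then $y_l$ has slope 0 somewhere in this interval. So each further run before frame $T/4$ requires two further changes of the slope of $y_l$. Together, $y_1,\dots,y_k$ change their slopes $J(t)$ times in $[0,t]$ for $t\le T$. The cyclic charging therefore gives, for all $m\ge0$,
\[
\chi_i(m)\le\tfrac18J(t^*)+O(1),\qquad\mbox{unless $i=i^*$ and $4m>T$.}
\]
Apart from this exception, \eqref{count} yields
\[
B_i(2a+4m+5)\ge a+h_i(4m)-\tfrac14\big(|e(t^*)|+\tfrac12J(t^*)\big)-O(1).
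\]
By Lemma 3, we can choose $a=\frac14\sqrt{kT/2}+O(1)$ so that the right side is at least $h_i(4m)$. For $i=i^*$ and $4m=T$, this is at least $|N_{i^*}|$, so lane $i^*$ is finished before the exception arises. Hence $B_i(2a+4m+5)\ge D_i(4m)$ for all $i$ and $m$.

Taking $m=\lceil d_j/4\rceil$, we see that every job $j$ ends by $d_j+2a+8$. Since $T=n/2+O(1)$, we have $2a+8=\frac14\sqrt{kn}+O(1)$.
\end{proof}

Step 2 also explains the threshold $\beta=4$. There are four tracks, and one waiting place, on any lane, lets one track change roads without loss.

\section{A roundabout with another number of sectors}

The model extends to a ring of $\mu\ge3$ sectors and $\mu$ lanes. The jobs of $N_i$ use $M_i$ and then $M_{i+1}$, with indices modulo $\mu$. A sublinear loss occurs only for the crossroad.

\medskip
{\bf Theorem 3.} Let $\mu=3$ or $\mu\ge5$, and let all capacities be at most a finite number $\bar b$. Then the worst-case loss is at least $n/8-\bar b/2-O(1)$.

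\begin{proof}
Time can be reversed as in Section 2. Let $a=\lfloor n/4\rfloor$. Lanes 1 and 4, which coincide for $\mu=3$, have $a$ jobs each, due at $a+1$. Lanes 2 and 3 have $a$ jobs each, due at $2a+2$. All other lanes are empty.

With unlimited buffers, no job is late. In $[0,a+1]$, lanes 1 and 4 pass while $M_3$ performs the first operations of lane 3. In $[a+1,2a+2]$, lane 2 passes while $M_4$ performs the second operations of lane 3.

Now take an $s$-late schedule for the given capacities. By time $a+1+s$, machine $M_2$ has completed at most $s+1$ operations of lane 2, and $M_4$ at most $s+1$ operations of lane 3. By \eqref{P2}, $M_3$ has then completed at most $(s+1)+(s+2+\bar b)$ of its $2a$ operations. Only $a+1$ time units remain, so $s\ge(a-\bar b-4)/2$.
\end{proof}

\section{Concluding Remarks}

For the makespan at a crossroad with equal processing times, we have determined the worst-case cost of limited waiting space for all capacities. The value is exact for $\beta\ge4$ and large $n$, and exact up to an additive constant for $\beta\le3$. Two places on each lane are as good as unlimited space, and four places in total keep the loss bounded.

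We leave the following questions open.
\begin{itemize}
\item Are there similar thresholds for the total completion time?
\item Our schedules use all release dates in advance. What is the worst-case loss if a vehicle becomes known only on arrival?
\item Can an optimal schedule be found in linear time also when some $b_i\le1$?
\end{itemize}

\end{document}
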